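# Catalogue-Free Generalization Error Bounds for Two-stage Recommender Systems with Tree Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based retrievers are designed for very large catalogues, yet their generalization bounds grow polynomially with the number of items $N$. Zhang, Liu, Lian and Chen (NeurIPS 2024) state bounds of order $N/\sqrt m$ for $m$ samples. We show that these bounds fail in high dimension because their margin ignores near-ties in the beam. With a margin $\gamma$ that accounts for near-ties, we remove the polynomial dependence on $N$. For multilayer perceptron and target attention scores and beam size $K$, the gap is $O(\sqrt{Ke^{O(1/\gamma^2)}/m})$. This is independent of $N$, of the dimension and of the tree, which may be learned. For the complete two-stage system, the factor $K$ disappears too. For linear scores, a number of samples polylogarithmic in $N$ suffices on balanced trees of bounded branching, either for greedy search or for a one-pass modification of beam search. Unmodified beam search with $K\ge2$ admits no such bound. Minimax lower bounds match the retriever sample complexities up to constants in the exponent.

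## 1 Introduction

A two-stage recommender first retrieves $K$ candidates from a catalogue of $N$ items and then ranks them. A tree-based retriever places the items at the leaves of a tree and finds the candidates by beam search. On a balanced tree, its running time is logarithmic in $N$. We ask whether its need for data can be similarly insensitive to $N$.

Zhang, Liu, Lian and Chen [1] analyze such retrievers with linear, multilayer perceptron (MLP) and target attention scores. Their main result (Theorems 4.4–4.7) bounds the retrieval error on a $B$-ary tree by an empirical margin loss plus a term of order

$$\frac{B}{\sqrt{B^2-1}}\cdot\frac{N}{\sqrt m}.\tag{1}$$

This requires about $N^2$ samples. General tools for multi-class learning reduce the requirement to about $N$.

These analyses pay for every node of the tree. We instead count how many kinds of *users* the retriever can distinguish at a given margin. Each kind receives at most $K$ items with that margin, however large the catalogue is. Our contributions are as follows.

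- **The margin.** We show that no dimension-free bound tending to zero holds for the margin of [1], even with 16 items. We replace it by stability of the search under perturbation of the scores.
- **Network scores.** For MLP and target attention, we bound the error of ordinary beam search with no dependence on $N$, $B$, the depth of the tree, the dimension or the network width. The bound extends to both stages trained on the same data.
- **Linear scores.** Let $H$ be the depth of the tree and let $R$ be the inverse squared normalized margin. On deep trees, the sample complexity is $(HBK/R)^{\Theta(R)}$. It is polylogarithmic in $N$ for fixed $B$, $K$ and $R$, and polynomial in $N$ on trees of constant depth. Large branching therefore increases the worst-case estimation error, contrary to what (1) suggests.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and Section 5 concludes. All proofs are in the appendix.

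## 2 Related Work

### 2.1 Two-stage Recommender Systems

Retrieval followed by ranking is a standard industrial design [2]. TDM [3] combines a learned tree with a deep scorer, and Feng et al. [4] train such models with a softmax loss on each level. Since these methods learn the tree, we prove upper bounds that hold for all trees simultaneously.

### 2.2 Theoretical Work

The closest work is [1], which builds on the analysis of taxonomies by Babbar et al. [5]. Liu et al. [6] give a Rademacher analysis of the level-wise softmax loss and also conclude that more branches help.

Lei et al. [7] obtain logarithmic dependence on the number of classes under a joint norm constraint. Under the per-node constraints of [1], that norm is of order $\sqrt N$. Our margin is Lipschitz in the sup norm of the scores, so the contraction inequality of Foster and Rakhlin [8] gives a rate $\tilde O(\sqrt{N/m})$ on a fixed tree. This is the best dependence on $N$ that we know how to extract from earlier work without dependence on the dimension.

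Our network bound draws on three earlier ideas. Xu and Mannor [9] derive generalization from a partition of the sample space. Kontorovich and Weiss [10] use the exclusivity of labels to obtain margin bounds that are logarithmic in the number of labels and exponential in the doubling dimension. Magen and Shamir [11] use rank truncation to obtain dimension-free, exponential sample complexity for scalar Lipschitz functions of a matrix with bounded Frobenius norm. We treat list-valued search procedures and remove both the dimension and the number of labels.

Our linear bound applies the perceptron argument with the user as the unknown vector. Answering queries from a lazily updated approximation comes from private query release [12]. Counting the possible update times appears in online learning [13], and perceptron-based covers are due to T. Zhang [14]. Placing a simple binary class between the error and the margin loss is a disambiguation in the sense of [15].

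## 3 Preliminaries

### 3.1 Notation

Users lie in a set $\mathcal X$ contained in a Euclidean ball of radius $B_x$ about the origin. The item set is $\mathcal Y$, with $|\mathcal Y|=N$. The sample consists of $m$ independent draws from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes a universal constant. The parameters $\gamma>0$ and $\delta\in(0,1)$ are fixed in advance, and the usual measurability conditions are assumed.

### 3.2 Background

#### 3.2.1 Tree Structure Retriever Model

The tree has node set $V$, at most $B$ children per node, and the items as leaves at depth $H$. A function $f(x,v)$ scores the nodes. At each level, beam search keeps the $K$ best children of the current beam, breaking ties by a fixed order. Its output is $\mathcal B(x)$, and $P^{err}_{retrieve}=P(y\notin\mathcal B(x))$.

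More generally, a *decoder* is a deterministic procedure $\mathrm{Dec}$ that adaptively reads at most $q$ entries of a score vector, each at most once, and returns at most $k$ items. Beam search has $q=HBK$ and $k=K$. A *model* is a pair $\theta=(\mathrm{Dec},f)$, so the tree is part of the model. Its error $P^{err}$ is the probability that $y$ is not returned.

#### 3.2.2 Ranker Model

The ranker has its own score function and returns the best item in $\mathcal B(x)$. As in [1], both stages receive the same input. The probability that the final item differs from $y$ is $P^{err}_{two\text{-}stage}$.

#### 3.2.3 Generalization Error

**Definition 3.1.** A pair $(x,y)$ is *$\gamma$-stable* for $\theta$ if $y\in\mathrm{Dec}(s)$ for every score vector $s$ with $\max_v|s_v-f(x,v)|\le\gamma$. We write $\ell_\gamma(\theta)$ and $\hat\ell_\gamma(\theta)$ for the population and sample fractions of pairs that are not $\gamma$-stable.

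For flat classification this is the usual margin condition at $2\gamma$, up to ties. Appendix A bounds $\hat\ell_\gamma$ by common training losses.

A class of models *generalizes with complexity $\Lambda$* if, for every $\mathcal D$, with probability at least $1-\delta$, all its members satisfy

$$P^{err}\le\hat\ell_\gamma+2\sqrt{\hat\ell_\gamma\,\varepsilon}+4\varepsilon,\qquad \varepsilon=\frac{\Lambda+\log(4/\delta)}{m}.\tag{2}$$

## 4 Theory Results

We first explain why the margin must change. The margin $g_f(x,y)$ of [1] compares each node on the path to $y$ with the $K$-th best candidate that the search meets at that level, and takes the smallest difference. A near-tie between two other nodes can change the later candidates, so $g_f$ is discontinuous in $f$.

**Proposition 4.1.** *Take the complete binary tree with $N=16$, and $K=2$. For each architecture in Section 4.1.1, with ReLU activation and all norm bounds equal to 2, and for every $m$, the following hold in sufficiently high dimension.*

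1. *The class $\{g_f\}$ has empirical Rademacher complexity at least $1/2$ on some sample of size $m$.*
2. *For some $\mathcal D$, every sample of size $m$ admits an $f$ with $g_f=1/2$ on all sample points and $P^{err}_{retrieve}\ge1/2$.*

Thus Theorems 4.5–4.7 of [1] do not hold as stated. Their proofs partition the sample in a way that depends on $f$, and then treat the partition as fixed under the supremum over $f$.

### 4.1 Retriever

Our first theorem concerns classes in which each model has a matrix $M$, which may be learned, such that

$$\max_v|f(x,v)-f(x',v)|\le\|M(x-x')\|\quad\text{for all }x,x'\in\mathcal X,\qquad B_x\|M\|_F\le\kappa.\tag{3}$$

The dependence of $f$ on the node is otherwise unrestricted.

**Theorem 4.2.** *Consider any class of models that satisfy (3) with $\kappa>0$ and return at most $k$ items.*

*(a) The class generalizes with complexity $\Lambda=2k\,5^{\lceil40\kappa^2/\gamma^2\rceil}\log(4m+1)$.*

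*(b) If the matrices $M$ are diagonal, then with probability at least $1-\delta$ all models in the class satisfy*

$$P^{err}\le\hat\ell_\gamma+C\sqrt{\frac{k\,5^{\lceil8\kappa^2/\gamma^2\rceil}+\log(1/\delta)}{m}}.\tag{4}$$

#### 4.1.1 Effect of Model Architectures

We use the three architectures of [1]. Node embeddings satisfy $\|w_v\|\le B_0$. The activation $\sigma$ is $c_\sigma$-Lipschitz with $\sigma(0)=0$. We read the matrix constraints of [1] as bounds on the $\ell_1$ norm of each row, which is how equation (19) of that paper uses them.

**MLP.** Here $f_{mlp}(x,v)=W_L\sigma(W_{L-1}\cdots\sigma(W_1(x;w_v)))$, and all rows have $\ell_1$ norm at most $B_1$.

**Theorem 4.3.** *For MLP scores, beam search satisfies both parts of Theorem 4.2, simultaneously over all trees, with $k=K$ and $\kappa=c_\sigma^{L-1}B_1^LB_x$.*

Part (a) also applies without row constraints, whenever $c_\sigma^{L-1}B_x\|W_1\|_F\prod_{l\ge2}\|W_l\|\le\kappa$.

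**Target Attention.** The user is a history $x=(a_1;\dots;a_T)$ with $\|a_t\|\le B_a$. The attention weights are

$$\alpha_t=\sigma\big(W^{(2)}\sigma(W^{(1)}(a_t;\,a_t\odot w_v;\,w_v))\big),$$

where all rows have $\ell_1$ norm at most $B_2$. The history is split into disjoint windows. The sums $\sum_t\alpha_ta_t$ over the windows, together with $w_v$, form the input of the MLP. Put $B_w=c_\sigma^2B_2^2(B_a^2+B_a^2B_0+B_0B_a)$.

**Theorem 4.4.** *For target attention scores, beam search satisfies both parts of Theorem 4.2, simultaneously over all trees, with $k=K$ and $\kappa=2T^{3/2}c_\sigma^{L-1}B_1^LB_w$.*

**Linear Model.** Here $f(x,v)=\langle w_v,x\rangle$. Different nodes can use orthogonal directions, so (3) does not hold with a dimension-free $\kappa$. We use instead the fact that the search reads few scores. Put

$$R=\left\lceil\frac{4B_0^2B_x^2}{\gamma^2}\right\rceil,\qquad Q=2^R\binom{q+R}{R}\le\big(2e(1+q/R)\big)^R.$$

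*Lazy scoring* runs the decoder once for each user $x$, starting from $\hat x=0$. When the decoder requests the score of $v$, it does the following.

1. While $|\langle w_v,x-\hat x\rangle|>\gamma/2$, update
$$\hat x\leftarrow\hat x+\frac{\gamma}{2B_0^2}\,\mathrm{sign}(\langle w_v,x-\hat x\rangle)\,w_v.$$
2. Answer $\langle w_v,\hat x\rangle$.

At most $R$ updates occur in the whole run, by Lemma C.2. The cost is therefore $O(q+R)$ vector operations, and no retraining is involved.

**Theorem 4.5.** *Consider all models with linear scores whose decoders have parameters $q$ and $k$.*

*(a) For each model, at most $kQ$ items are $\gamma$-stable for at least one user.*

*(b) Lazy scoring returns $y$ whenever $(x,y)$ is $\gamma$-stable. With lazy scoring, the class generalizes with complexity $\Lambda=CQ(qR+k)\log(2m)$.*

*(c) For beam search with $K=1$, the same generalization bound holds without lazy scoring.*

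In (b), $\hat\ell_\gamma$ still refers to the original scores. For wider beams, some modification of the search is necessary.

**Proposition 4.6.** *Take a complete $B$-ary tree, $2\le K\le N/2$, $B_0=1$, $B_x=\sqrt2$ and $\gamma<1/4$. There is a distribution in dimension $N+1$ such that every sample admits linear scores with $\hat\ell_\gamma=0$ for which ordinary beam search has error at least $1-2m/N$.*

#### 4.1.2 Insights from Generalization Bound

The exponential dependence on the margin cannot be avoided. Define the minimax excess error of a class by

$$\mathfrak E_m=\inf_{\text{learner}}\ \sup_{\mathcal D}\Big(\mathbb E\,P^{err}(\text{learner})-\inf_\theta\ell_\gamma(\theta)\Big).$$

The learner may output any rule that returns at most $K$ items.

**Theorem 4.7.** *Fix a complete $B$-ary tree of depth $H$ and beam size $K$. In sufficiently high dimension,*

$$\mathfrak E_m\ge\frac1{24}\min\Big\{1,\sqrt{KU/m}\Big\},$$

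*with $U$ as follows.*

*(a) For linear scores, let $b$ be the least integer with $B^b>K$. Then $U=(n(B^b-1))^r$ is admissible for all positive integers $r,n$ with $(rn+2)b\le H$ and $r+1\le(R-1)/64$. If $200\le R\le H/b$, one can take $U\ge(HBK/R)^{R/1200}$.*

*(b) For ReLU MLP scores with $L=2$, $B_0=B_x=1$ and $B_1=3$, suppose $\gamma\le1/9$ and $H>H_0:=\lceil\log_B2K\rceil$. Then*

$$U=\min\Big\{\big\lceil e^{\lfloor1/(81\gamma^2)\rfloor/8}\big\rceil,\ (B-1)(H-H_0)\Big\}$$

*is admissible. The same holds for target attention with $T=B_a=B_2=1$ and $B_0=\sqrt2$.*

Minimizing $\hat\ell_\gamma$ turns our upper bounds into bounds on $\mathfrak E_m$. For the networks in (b), the sample complexity at small constant accuracy is thus $Ke^{\Theta(1/\gamma^2)}$ on all sufficiently large trees covered by the theorem.

For linear scores with $200\le R\le H/b$, we have $q/R\ge2$. Hence $qR\le Q\le(q/R)^{5R}$, and the sample complexity is

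$$\left(\frac{BK\log_BN}{R}\right)^{\Theta(R)}.$$

For binary trees and fixed $K$ and $R$, this is polylogarithmic in $N$. In contrast, when $H=3$, $B>K$ and $R\ge129$, part (a) forces $\Omega(KN^{1/3})$ samples.

This does not conflict with the experiments of [1], in which recall improves with $B$. By Theorem 4.5(a), a narrow tree with linear scores can retrieve only a few items stably. In that model, extra branches can lower the margin loss while raising the worst-case estimation error.

### 4.2 Ranker

The ranker bound of [1, Theorem 4.8] has a complexity term of order $NK/\sqrt m$ and a distribution shift term $\mathbb E|1-P'/P|$. Here $P'$ is $P$ conditioned on successful retrieval. The shift term therefore equals $2P^{err}_{retrieve}$ and need not vanish as $m$ grows.

We treat the two stages as one decoder with $k=1$ and $q=HBK+K$. Stability now refers to perturbing the scores of both stages.

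**Theorem 4.8.** *Suppose the retriever and ranker satisfy (3) with diagonal matrices and constants $\kappa_1$ and $\kappa_2$, as in Theorems 4.3 and 4.4. With probability at least $1-\delta$, simultaneously for all trees, beam sizes, retrievers and rankers,*

$$P^{err}_{two\text{-}stage}\le\hat\ell_\gamma+C\sqrt{\frac{5^{\lceil8(\kappa_1^2+\kappa_2^2)/\gamma^2\rceil}+\log(1/\delta)}{m}}.$$

*If both stages are linear and lazy scoring is used, Theorem 4.5(b) applies with $k=1$ and $q=HBK+K$.*

The network bound contains neither $N$, nor $K$, nor a shift term. It holds whether the ranker is trained on the whole sample or only on the successfully retrieved examples.

## 5 Conclusion

At a fixed stability margin, network retrievers and the two-stage systems built from them generalize at a rate independent of the catalogue. Linear retrievers with lazy scoring generalize at a rate governed by the number of scores they read.

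Two limitations remain. The bounds are exponential in the inverse squared margin, as Theorem 4.7 requires, so for small margins the $\tilde O(\sqrt{N/m})$ bound from [8] can be smaller. Also, the constants in our upper and lower exponents do not match.

## A Effect of Loss Functions

**Lemma A.1.** *Suppose each node on the path to $y$, including $y$, outscores all but at most $K-1$ other nodes of its level by more than $2\gamma$. Then $(x,y)$ is $\gamma$-stable.*

*Proof.* After any admissible perturbation, at most $K-1$ other nodes of the level tie with or beat the path node. By induction on the level, the path node stays in the beam. ∎

**Margin losses.** Let $\bar g_f$ be the smallest difference, along the path, between the score of the path node and the $K$-th largest score among the other nodes of its level. Levels with at most $K$ nodes are omitted. For every loss $\mathcal A(t)\ge\mathbb I(t\le0)$, Lemma A.1 gives

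$$\hat\ell_\gamma\le\frac1m\sum_i\mathcal A\big(\bar g_f(x_i,y_i)-2\gamma\big).$$

**Cross entropy.** An unstable pair has a level where $K$ other nodes score at least the path node's score minus $2\gamma$. Hence $\hat\ell_\gamma$ is at most the empirical full-level softmax loss, summed over levels, divided by $\log(1+Ke^{-2\gamma})$.

**A certificate from a widened beam.** Start with $I_0=O_0=\{\text{root}\}$ and define two sets at each level.

- $O_{l+1}$ consists of the children $u$ of $O_l$ for which fewer than $K$ children of $I_l$ score above $f(x,u)+2\gamma$.
- $I_{l+1}$ consists of the children $u$ of $I_l$ for which fewer than $K$ other children of $O_l$ score at least $f(x,u)-2\gamma$.

By induction, every perturbed beam at level $l$ contains $I_l$ and is contained in $O_l$. So $y\in I_H$ certifies stability.

## B Proof of Results

We say that a binary function $\psi(x,y)$ *brackets* a model if $\psi=1$ wherever the model errs and $\psi=0$ on all $\gamma$-stable pairs.

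### B.1 Proof of Proposition 4.1

Name the nodes by binary words and take the target $y=0000$. Let $\eta=1/(4m)$. Set

$$c_0=c_{00}=c_{100}=c_{101}=c_{0000}=1,\qquad c_{000}=\tfrac12,\qquad c_{11}=\eta/2,$$

and $c_v=0$ for all other nodes. For every $\xi\in\{0,1\}^{2m}$, each architecture realizes the scores

$$f(x_i,v)=c_v+\eta\,\xi_i\,\mathbb I(v=10),\qquad i=1,\dots,2m.$$

- For linear scores, take $x_i=e_0+e_i$ and $w_v=c_ve_0+\mathbb I(v=10)\,\eta\sum_i\xi_ie_i$.
- For the MLP, take $x_i=e_i$ and $f=\sigma(w_{v,1})+\sigma(\eta\langle\xi,x\rangle+w_{v,2})$, with $w_{v,1}=c_v$ and $w_{v,2}=-\eta\,\mathbb I(v\ne10)$.
- For attention, take $T=1$ and give every $w_v$ an extra coordinate equal to 1. Let the attention network read only that coordinate. Then $\alpha_1=1$, and the model reduces to the MLP.

The level-2 beam is $\{00,10\}$ if $\xi_i=1$ and $\{00,11\}$ otherwise. In the first case, nodes $100$ and $101$ displace $000$, and the level-3 difference is $-1/2$. In the second case it is $1/2$. The differences at all other levels are at least $3/4$. Thus $g_f(x_i,y)=1/2-\xi_i$.

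All sign patterns occur on $m$ distinct users, which proves the first claim. For the second, take the uniform distribution on the $2m$ pairs $(x_i,y)$, and set $\xi_i=1$ exactly for the unsampled users. ∎

### B.2 Proof of Theorem 4.2

Suppose the users are divided into cells, and the score vectors of any two users in one cell differ by at most $\gamma$ in sup norm. Let $Y(c)$ be the set of items that are stable for some user in cell $c$. By Definition 3.1, every user in $c$ receives every item of $Y(c)$. Therefore $|Y(c)|\le k$, and

$$\psi(x,y)=\mathbb I\big(y\notin Y(\mathrm{cell}(x))\big)\tag{5}$$

brackets the model. We now construct such cells and count the functions (5). We use the estimate

$$\#\{z\in\mathbb Z^J:\|z\|^2\le J\}\le e^J\Big(\sum_{t\in\mathbb Z}e^{-t^2}\Big)^J\le5^J.\tag{6}$$

For the value of $J$ chosen in each part, put $A=\kappa/B_x$, $\tau=B_x/\sqrt J$ and $D=k5^J$. Pad with zero coordinates if the dimension is below $J$.

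*Part (b).* Let $J=\lceil8\kappa^2/\gamma^2\rceil$, and let $I$ list the coordinates of the $J$ largest values $|M_{jj}|$. Every other diagonal entry has square at most $A^2/J$. Define $\mathrm{cell}(x)$ by rounding each $x_j/\tau$, $j\in I$, toward zero. By (6) there are at most $5^J$ cells. Two users in one cell differ by at most $2\tau$ in each coordinate of $I$, so

$$\|M(x-x')\|^2\le A^2(2\tau)^2+\frac{A^2}{J}(2B_x)^2=\frac{8\kappa^2}{J}\le\gamma^2.$$

Let $\Psi$ consist of all functions (5), over all tuples $I$ and all tables $Y$ with at most $k$ items per cell. This class does not depend on the sample.

Consider $n\ge D$ examples. Each user has at most $J$ coordinates that round to a nonzero value, so at most $nJ$ coordinates do so for some example. The remaining coordinates are interchangeable. Hence there are at most $(nJ+1)^J$ assignments of cells to the examples.

Given the assignment, $\psi$ is determined by a choice of at most $D$ of the observed (cell, item) pairs. So $\Psi$ realizes at most $(nJ+1)^J(en/D)^D$ patterns.

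Take $n=8D$. Since $J\le D/5$ and $J\le\frac12\log_2D$, the binary logarithm of this count is at most

$$\tfrac32(\log_2D)^2+D\log_2(8e)\le2D+4.5D<n.$$

Thus $\Psi$ has VC dimension below $8D$. For a binary class of VC dimension at most $D'\ge1$, with probability at least $1-\delta$ all sample means are within $C\sqrt{(D'+\log(1/\delta))/m}$ of their expectations [16, Section 3]. The error of a model is at most $\mathbb E\psi$, and the sample mean of $\psi$ is at most $\hat\ell_\gamma$. This proves (4).

*Part (a).* Let $J=\lceil40\kappa^2/\gamma^2\rceil$ and fix $2m$ examples. We form cells only for their users. Let $u_1,\dots,u_J$ be the leading right singular vectors of $M$. The remaining singular values have squares at most $A^2/J$.

By Lemma C.2, each $u_j$ has an approximation $\hat u_j$, from a fixed set of size at most $(4m+1)^J$, with $|\langle u_j-\hat u_j,x\rangle|\le\tau$ on these users. The vector $(\langle\hat u_j,x\rangle)_{j\le J}$ has norm at most $B_x+\tau\sqrt J=2B_x$. Divide it by $2\tau$ and round toward zero to define $\mathrm{cell}(x)$. By (6) there are at most $5^J$ cells.

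Within a cell, $|\langle u_j,x-x'\rangle|\le6\tau$ for all $j\le J$. Therefore

$$\|M(x-x')\|^2\le36A^2\tau^2+4A^2B_x^2/J\le\gamma^2.$$

The functions (5) have at most $(4m+1)^{J^2}(2m+1)^D$ restrictions to the examples. Since $J^2\le D$, Lemma C.1 completes the proof. ∎

### B.3 Proof of Theorems 4.3 and 4.4

It suffices to find weights $p_j\ge0$, independent of $v$, with $\sum_jp_j\le A$ and

$$|f(x,v)-f(x',v)|\le\sum_jp_j|x_j-x'_j|.$$

Cauchy–Schwarz then gives (3) with $M=\mathrm{diag}(\sqrt{Ap_j})$ and $\kappa=AB_x$.

For the MLP, use the user coordinates of the row vector $p=c_\sigma^{L-1}|W_L|\cdots|W_1|$, where absolute values are entrywise. The maximum row sum is submultiplicative, so the entries of $p$ sum to at most $A_0=c_\sigma^{L-1}B_1^L$. For the variant without row constraints, take $M$ to be the user block of $W_1$ multiplied by $c_\sigma^{L-1}\prod_{l\ge2}\|W_l\|$.

For attention,

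$$|\alpha_t|\le c_\sigma^2B_2^2\max\{B_a,B_aB_0,B_0\}\le B_w/B_a.$$

Apply the preceding argument to the attention network, using $|w_{v,j}|\le B_0$. It gives weights $\beta_j\ge0$, independent of $v$, with

$$|\alpha_t-\alpha'_t|\le\sum_j\beta_j|a_{t,j}-a'_{t,j}|,\qquad\sum_j\beta_j\le c_\sigma^2B_2^2(1+B_0)\le B_w/B_a^2.$$

Let $p^{(t)}$ be the block of $p$ that acts on the window containing $t$. Writing $\alpha a-\alpha'a'=\alpha(a-a')+(\alpha-\alpha')a'$, we obtain

$$|f(x,v)-f(x',v)|\le\sum_{t,j}\Big(\frac{B_w}{B_a}p^{(t)}_j+A_0B_a\beta_j\Big)|a_{t,j}-a'_{t,j}|.$$

These weights sum to at most $2TA_0B_w/B_a$. Taking $B_x=\sqrt TB_a$ gives the stated $\kappa$. ∎

### B.4 Proof of Theorem 4.5

Fix a model. The *transcript* of a lazy run records, for each update, its sign and the index in $\{1,\dots,q\}$ of the read during which it occurred. There are at most $R$ updates, and their indices are nondecreasing. Hence at most $Q$ transcripts occur.

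A transcript determines the whole run without reference to $x$. Indeed, the earlier answers determine the next node. That node and the recorded signs then determine the new $\hat x$ and the next answer.

For each transcript $t$ that occurs, let $v_{t,i}$ be its nodes, $s_{t,i}$ its answers and $Y_t$ its output. Define

$$d_t(x)=\max_i|\langle w_{v_{t,i}},x\rangle-s_{t,i}|.$$

We use two facts.

(i) If $x$ has transcript $t$, then $d_t(x)\le\gamma/2$. This is the stopping rule of the update loop.

(ii) If $d_t(x)\le\gamma$ and $(x,y)$ is stable, then $y\in Y_t$. To see this, replace the score of each $v_{t,i}$ by $s_{t,i}$ and leave the other scores of $x$ unchanged. This perturbation is admissible, and on it the decoder repeats the run $t$.

*Part (a).* By (i) and (ii), every stable item of a user belongs to that user's lazy output. There are at most $Q$ outputs, each of size at most $k$. This also proves the first claim of (b).

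*Part (b).* Fix $2m$ examples. By Lemma C.2, each $w_{v_{t,i}}$ can be replaced by one of at most $(4m+1)^{16R}$ vectors, changing its inner products with these users by at most $\gamma/8$. Round each $s_{t,i}$ to the nearest multiple of $\gamma/4$. Since $|s_{t,i}|\le B_0B_x+\gamma/2\le\gamma\sqrt R$, there are at most $8\sqrt R+3$ rounded values.

The resulting function $\hat d_t$ is within $\gamma/4$ of $d_t$ on the examples. Set

$$\psi(x,y)=\mathbb I\big(\text{there is }t\text{ with }\hat d_t(x)\le3\gamma/4\text{ and }y\notin Y_t\big).$$

If lazy scoring errs on an example, then $\psi=1$ by (i). If the example is stable, then $\psi=0$ by (ii).

On the examples, $\psi$ is determined by $Q$ records, with repetitions used as padding. A record consists of $q$ approximate vectors, $q$ rounded answers and at most $k$ observed items. Neither the node names nor the decoder are needed. The logarithm of the number of possibilities is at most

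$$Q\Big[16qR\log(4m+1)+q\log(8\sqrt R+3)+k\log(2m+1)\Big].$$

Lemma C.1 gives the claim.

*Part (c).* Let $Y^*$ be the set of items that are stable for some user, so $|Y^*|\le Q$ by (a). For an item $y$, consider the gaps $\langle w_v-w_u,x\rangle$, where $v$ is on the path to $y$ and $u$ is a sibling of $v$. There are at most $q$ gaps.

If all gaps are positive, greedy search returns $y$. If $(x,y)$ is stable, all gaps are at least $2\gamma$. Otherwise, lowering $v$ and raising $u$ by $\gamma$ would eliminate $v$.

Fix $2m$ examples, and approximate each node score on them within $\gamma/4$ by Lemma C.2. Set $\psi(x,y)=0$ exactly when $y\in Y^*$ and all approximate gaps exceed $\gamma$. Each gap changes by at most $\gamma/2$, so $\psi$ brackets the model on the examples.

This restriction of $\psi$ is determined by at most $Q$ observed items, each with at most $2q$ vectors from a set of size at most $(4m+1)^{4R}$. Lemma C.1 applies with $\Lambda=CQqR\log(2m)$. ∎

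### B.5 Proof of Proposition 4.6

Let $Y_0$ be the $K$ leftmost leaves and fix $y_0\in Y_0$. Use the uniform distribution on the pairs $(e_0+e_u,y_0)$, where $u$ ranges over the other $N-K$ leaves. Given the sample, let $Z$ be the set of unsampled $u$. Assign weights as follows.

- The leaf $y_0$ gets $e_0/2$. The other leaves of $Y_0$ and all internal ancestors of $Y_0$ get $e_0$.
- A leaf $u\in Z$ gets $e_u$. All remaining leaves get $0$.
- Each remaining internal node gets $N^{-1}\sum e_u$, summed over the leaves $u\in Z$ below it.

Each internal level contains at most $\lceil K/B\rceil\le K-1$ ancestors of $Y_0$. For a sampled user, only $Y_0$ and its ancestors have nonzero scores. Lemma A.1 shows that the pair is stable.

For $u\in Z$, the nodes with positive scores on an internal level are the ancestors of $Y_0$ and of $u$. There are at most $K$ of them, so all survive. At the last level, $u$ and the $K-1$ leaves of $Y_0\setminus\{y_0\}$ displace $y_0$. The error is therefore at least $1-m/(N-K)\ge1-2m/N$. ∎

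### B.6 Proof of Theorem 4.7

In each case we verify the hypothesis of Lemma C.3.

*Part (a).* Put $G=B^b$, so that $B^{b-1}\le K<G$. Read each group of $b$ levels as one digit in $\{0,\dots,G-1\}$. Nodes at depth $jb$ are then words of length $j$. Divide the first $rn$ digit positions into $r$ blocks of length $n$.

Call a word of length at most $rn$ *legal* if every completed block contains exactly one nonzero digit and any incomplete block contains at most one. There are $U=(n(G-1))^r$ legal words of length $rn$. Each has at least $G^2\ge2K$ leaves below it.

Take orthonormal vectors $e_u$ indexed by the nodes. For a nonempty legal word $v$, let $u(v)$ be its prefix ending at its last nonzero digit, or the root if there is none. Set

$$w_v=\begin{cases}B_0e_{u(v)}&\text{if the last block that }v\text{ enters contains a nonzero digit of }v,\\ \frac12B_0e_{u(v)}&\text{otherwise.}\end{cases}$$

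Illegal words and the root get weight $0$. Nodes strictly between two of these digit levels inherit their parent's weight.

For a legal word $z$ of length $rn$, let $u_0$ be the root and let $u_1,\dots,u_r$ be the prefixes ending at its nonzero digits. Define

$$x_z=\frac{B_x}{\sqrt{r+1}}\sum_{i=0}^re_{u_i},\qquad\lambda=\frac{B_0B_x}{\sqrt{r+1}}.$$

The condition on $r$ gives $\lambda>4\gamma$. Choose any $K$ leaves below each $z$. Give the weight $w_z$ to these leaves and to their ancestors below $z$. All remaining nodes get weight $0$.

Fix the user $x_z$ and a digit position $j$ in block $i$. A word of length $j$ has nonzero score only if it is legal and consists of some $u_{i'}$ followed by zeros. Legality forces $i'\in\{i-1,i\}$. There are two cases.

- If $u_i$ has length at most $j$, the prefix of $z$ scores $\lambda$ and every other word scores at most $\lambda/2$.
- Otherwise, the prefix of $z$ scores $\lambda/2$ and every other word scores $0$.

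In both cases the prefix of $z$ leads its level by at least $\lambda/2>2\gamma$. On intermediate levels, its descendants share this lead, and there are at most $B^{b-1}\le K$ of them. The first $b-1$ levels contain at most $K$ nodes each.

Below depth $rnb$, the chosen leaves under $z$ and their ancestors score $\lambda$. Every other node scores $0$, because a legal word $z'$ of length $rn$ is determined by $u(z')$, which has $r$ nonzero digits. By Lemma A.1, all $K$ chosen leaves are stable for $x_z$.

Finally, suppose $200\le R\le H/b$. Take $r=\lfloor R/200\rfloor\ge R/400$ and $n=\lfloor(H/b-2)/r\rfloor$. Both conditions on $r$ and $n$ hold. With $t=H/(bR)\ge1$, we have $n\ge198t-1\ge2t$. Since $G\ge\max\{b,B,K\}$,

$$(n(G-1))^3\ge(tG)^3\ge t\,bBK=HBK/R.$$

Hence $U\ge(HBK/R)^{R/1200}$.

*Part (b).* Put $d_0=\lfloor1/(81\gamma^2)\rfloor$ and $\lambda=d_0^{-1/2}\ge9\gamma$. A Hamming ball of radius $d_0/4$ contains at most a fraction $e^{-d_0/8}$ of the cube, by Hoeffding's inequality. Greedy packing therefore gives users $x_1,\dots,x_U\in\{\pm\lambda\}^{d_0}$ that differ pairwise in at least $d_0/4$ coordinates.

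Write $w_v=(\omega_v,\beta_v)$, pad the users with a zero coordinate, and use

$$f(x,v)=\sigma(\beta_v)-\frac1{d_0}\sum_{j\le d_0}\big[\sigma(x_j-\omega_{v,j})+\sigma(\omega_{v,j}-x_j)\big]=\sigma(\beta_v)-\frac{\|x-\omega_v\|_1}{d_0}.$$

This is a two-layer MLP whose rows have $\ell_1$ norm at most 3.

Call the leftmost root-to-leaf path the spine. At depths $1,\dots,H-H_0$ there are $(B-1)(H-H_0)$ nodes off the spine whose parents are on it. Their subtrees are disjoint, and each has at least $2K$ leaves. Assign one subtree to each user and choose any $K$ leaves in it.

Within the subtree of user $i$, give the chosen leaves and their ancestors the embedding $(x_i,0)$. Give spine nodes $(0,3\lambda/4)$ and all other nodes $(0,0)$.

For user $i$, the nodes with embedding $(x_i,0)$ score $0$, and there are at most $K$ on each level. Spine nodes score $-\lambda/4$, and all others score at most $-\lambda/2$. The path to a chosen leaf follows the spine until the first level with a node of score $0$, and follows such nodes afterwards. Since $\lambda/4>2\gamma$, Lemma A.1 applies.

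The reduction in Section B.1 transfers the construction to target attention. ∎

### B.7 Proof of Theorem 4.8

Concatenate the score vectors of the two stages. If their diagonal matrices are $M_1$ and $M_2$, the joint scores satisfy (3) with the diagonal matrix $(M_1^2+M_2^2)^{1/2}$ and $\kappa^2=\kappa_1^2+\kappa_2^2$. The pipeline is a decoder with $k=1$ for every tree and beam size, so Theorem 4.2(b) applies. In the linear case it reads at most $HBK+K$ scores, so Theorem 4.5(b) applies. ∎

## C Auxiliary Lemmas

The first lemma is the classical relative deviation argument; see [16].

**Lemma C.1.** *Suppose that on every set of at most $2m$ examples there is a family of at most $e^\Lambda$ binary functions that contains a bracket for each model. Then the class generalizes with complexity $\Lambda$.*

*Proof.* Let $t=2\sqrt\varepsilon$ and $\phi(a,b)=(a-b)/\sqrt{(a+b)/2}$, with $\phi(0,0)=0$. This function increases in $a$ and decreases in $b$.

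Suppose a model with error $p$ has $p-\hat\ell_\gamma>t\sqrt p$. Then $p>t^2>1/m$. A binomial variable with parameters $m$ and $p>1/m$ is at least its mean with probability above $1/4$ [17]. With that probability, the model's error on an independent second sample is at least $p$.

In that event, let $a$ and $b$ be the means of its bracket on the second and first samples. Then $a\ge p$ and $b\le\hat\ell_\gamma$, so $\phi(a,b)>t$.

Now condition on the $2m$ examples and swap corresponding examples of the two samples independently at random. For a fixed binary function, at most $m(a+b)$ swaps affect $a-b$, and $a+b$ is unchanged. Hoeffding's inequality gives $P(\phi(a,b)>t)\le e^{-mt^2/4}$.

The original event therefore has probability at most $4e^{\Lambda-m\varepsilon}=\delta$. Outside it, $p\le\hat\ell_\gamma+t\sqrt p$ for all models. This gives $\sqrt p\le t+\hat\ell_\gamma^{1/2}$, and (2) follows. ∎

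The second lemma is the perceptron argument, used for covering as in [14].

**Lemma C.2.** *Let $\|u\|\le a$ and start from $\hat u=0$. An update picks $z$ with $\|z\|\le b$ and $|\langle z,u-\hat u\rangle|>\eta$, and adds $(\eta/b^2)\,\mathrm{sign}(\langle z,u-\hat u\rangle)\,z$ to $\hat u$. At most $a^2b^2/\eta^2$ updates are possible.*

*Consequently, given $n$ vectors of norm at most $b$, there is a set of at most $(2n+1)^{\lceil a^2b^2/\eta^2\rceil}$ vectors that approximates every such $u$ within $\eta$ in all $n$ inner products.*

*Proof.* Each update decreases $\|u-\hat u\|^2$ by more than $2\eta^2/b^2-\eta^2/b^2=\eta^2/b^2$. For the second claim, update with the given vectors until no update is possible. The result is determined by the sequence of indices and signs. ∎

The last lemma applies Assouad's method [18] to lists.

**Lemma C.3.** *Suppose there are $U$ distinct users, each with $2K$ designated items. Suppose that for every choice of $K$ designated items per user, some model makes all the chosen pairs $\gamma$-stable. Then $\mathfrak E_m\ge\frac1{24}\min\{1,\sqrt{KU/m}\}$.*

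*Proof.* Split each user's items into $K$ pairs, and choose one preferred item in each of the $KU$ pairs uniformly at random. Let $\eta=\frac13\min\{1,\sqrt{KU/m}\}$. Give each preferred (user, item) example mass $(1+\eta)/(2KU)$, and each other designated example mass $(1-\eta)/(2KU)$. By hypothesis, $\inf_\theta\ell_\gamma\le(1-\eta)/2$.

Let $E$ be the total number of preferred items missing from the learner's lists. Each list has at most $K$ items, so the lists contain at most $E$ non-preferred items in total. The learner's error is therefore at least $(1-\eta)/2+\eta E/(KU)$.

For each pair, guess that its first item is preferred exactly when the learner lists it. At most $2E$ guesses are wrong.

Two distributions that differ in one preference give sample laws with Kullback–Leibler divergence

$$\frac m{KU}\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{4m\eta^2}{KU}\le\frac49.$$

By Pinsker's inequality, their total variation distance is below $1/2$. Each guess is thus wrong with probability at least $1/4$, so $\mathbb E E\ge KU/8$. The average excess error is at least $\eta/8$, and some choice of preferences attains at least this value. ∎
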